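\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{Def}{Definition}
\newtheorem{Prop}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Coro}{Corollary}
\newtheorem{Rem}{Remark}
\newcommand{\ld}{\lambda}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Esc}{\mathrm{Esc}}

\begin{document}
\title{Similarity-Based Supervisory Control under Partial Observation: Finite Hamming and Edit Tolerance Is Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a specification cannot be achieved exactly, one may ask for a supervisor whose closed-loop language is close to it in the Hausdorff sense. We study this problem for finite plants, regular specifications and one supervisor with partial observation, comparing strings by Hamming or edit distance. We prove that it is decidable, and 2EXPTIME-complete, whether some nonblocking supervisor achieves a finite distance. If any supervisor does, then a finite-state one does, and it can be computed together with a bound on its distance. Decidability and synthesis extend to arbitrary additional $\mu$-calculus requirements. The least distance is computable when all controllable events are observable. In contrast, it is undecidable in general whether distance $1$ can be achieved, and whether two decentralized supervisors can achieve a finite distance.
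\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} the supervisory control theory of Ramadge and Wonham \cite{RW87}, a supervisor restricts a discrete event system (DES) by disabling controllable events. When it sees only some of the events, the languages it can achieve are those that are controllable and observable \cite{LW88,CL08}. Observability is not preserved by union, so there is in general no largest achievable part of a specification. The existence of a safe and nonblocking supervisor is nevertheless decidable \cite{YL06}, as is the existence of a supervisor meeting a $\mu$-calculus requirement \cite{AVW03}.

Several relaxations have been proposed for specifications that cannot be achieved. Lafortune and Lin \cite{LL91} let the designer supply a second language of tolerated behavior. Cao and Ying \cite{CY06} derive what is tolerated from a metric. They ask for a controllable language within Hausdorff distance $\ld$ of the specification $K$. Every closed-loop string must then be close to a desired one, and every desired string must be close to a closed-loop one. Their theory assumes full observation and uses the Baire metric, which weights the $i$th event by $2^{-i}$. They leave open the treatment of other metrics, naming the Hamming distance, and also observability and nonblocking.

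We treat these three issues together. The change of metric alters the problem considerably. Under the Baire metric, a positive tolerance pays for all errors after some fixed time. Under the Hamming or edit distance, each error counts however late it occurs. The first question is therefore whether {\it any} finite tolerance can be met. We call this the finite tolerance problem.

The usual methods do not answer it. The criterion of \cite{CY06} tests the supremal controllable sublanguage of a ball about $K$, and there is no such supremal language under partial observation. Nor can one bound the tolerance in advance and then test that bound. The requirement that every desired string be approximated relates different branches of the closed loop, and we shall see that the problem for a given tolerance is undecidable, already for $\ld=1$.

The closest earlier work is that of Benedikt, Puppis and Riveros \cite{BPR13}. They characterized, by chains of strongly connected components, when every string of one regular language can be edited into another regular language at bounded cost. Chatterjee {\it et al.} \cite{CHIO17} extended the decidability of this question to context-free source languages, and Fisman and Meirom \cite{FM26} studied an asymptotic Hausdorff distance. In these works both languages are given, whereas our closed loop is unknown and need not be regular. Filiot {\it et al.} \cite{FJMS25} considered synthesis of transducers up to finite distance, where outputs are compared on the same input. Closest approximations have also been computed for probabilistic DES under a pseudometric on states \cite{PL12}. To our knowledge, no decision procedure was known for the finite tolerance problem.

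Our main result is that the problem is decidable for finite plants, regular specifications and one supervisor, and that finite-state supervisors suffice. The proof rests on two fixpoint conditions. They hold for {\it every} prefix closed language at finite distance from $K$, and they imply finite distance for {\it regular} prefix closed languages. Since a satisfiable fixpoint requirement has a finite-state solution, this is enough. The general plan of replacing boundedness by a regular condition that agrees with it on finite-state objects appears in Boja\'nczyk's work on limitedness \cite{B15}. The new step here is to find such a condition for the Hausdorff distance. We also prove that the problem is 2EXPTIME-complete and that the least tolerance can be doubly exponential, which matches the order of the bound given by the algorithm.

Section II fixes notation and states the problem. Section III studies the languages at finite distance from $K$. Section IV contains the synthesis theorem and the lower bounds, and Section V the undecidable variants. An example follows in Section VI, and Section VII concludes.

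\section{Preliminaries}
Let $E$ be a finite set of events. We write $\epsilon$ for the empty string, $l(s)$ for the length of $s$, and $\overline{L}$ for the prefix closure of $L$. The plant is a deterministic finite automaton $G$, with generated language $L(G)$ and marked language $L_m(G)$. The sets of controllable, uncontrollable and observable events are $E_c$, $E_{uc}$ and $E_o$. The projection $P:E^*\rightarrow E_o^*$ erases unobservable events.

A {\it supervisor} is any map $S:E_o^*\rightarrow2^E$ whose values contain $E_{uc}$. It is {\it finite-state} if it is computed by a finite Moore machine. The language $L(S/G)$ contains $\epsilon$, and it contains $se$ exactly when $s\in L(S/G)$, $se\in L(G)$ and $e\in S(P(s))$. We put $L_m(S/G)=L(S/G)\cap L_m(G)$ and call $S$ {\it nonblocking} if $\overline{L_m(S/G)}=L(S/G)$. The specification is a nonempty language $K\subseteq L_m(G)$, marked by a trim deterministic automaton $H$ with $n$ states.

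Throughout, $d$ is one of two metrics on $E^*$. The {\it Hamming distance} counts the positions at which two strings differ, the shorter one being padded with blanks. The {\it edit distance} is the least number of insertions, deletions and substitutions turning one string into the other. For languages we use the Hausdorff distance
$$d(L,L')=\max\Big\{\sup_{s\in L}\inf_{t\in L'}d(s,t),\ \sup_{t\in L'}\inf_{s\in L}d(s,t)\Big\}\in\mathbb{N}\cup\{\infty\}.$$
The closed balls in $E^*$ about a string and about a language are denoted by $B(s,N)$ and $B(L,N)$.

\begin{Def}
The language $K$ is {\it $\ld$-realizable} if there is a nonblocking supervisor $S$ with $d(L_m(S/G),K)\leq\ld$. The {\it least tolerance} $\ld^*$ is the least such $\ld\in\mathbb{N}$, or $\infty$ if there is none.
\end{Def}

{\it Finite Tolerance Problem (FTP):} Given $G$, $H$, $E_c$ and $E_o$, decide whether $\ld^*<\infty$.

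One may weight substitutions by a metric on $E$, as in \cite{CY06}. Since $E$ is finite, this changes distances by at most a constant factor and does not affect FTP.

We say that $u$ {\it can replace} $v$ if $l(u)=l(v)$ in the Hamming case, and if $l(u)\leq l(v)$ in the edit case. The following facts are immediate from an optimal alignment of the two strings.

(D1) If $d(ss',t'')\leq N$, then $t''=tt'$ with $d(s,t)+d(s',t')\leq N$. In the Hamming case we take $l(t)=\min\{l(s),l(t'')\}$.

(D2) Let $d(s,t)\leq N$, and fix some disjoint nonempty factors of $t$. All but at most $N$ of them occur in $s$, disjointly and in the same order. In the Hamming case they occur at the same positions.

(D3) Replacing disjoint factors of a string, in the above sense, and deleting a suffix costs at most the total length of these factors and this suffix.

By (D1), $d(\overline{L},\overline{L'})\leq d(L,L')$. Also, $d(L,\overline{L})<\ell$ if $L$ is marked by a trim automaton with $\ell$ states.

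\section{Languages at Finite Distance}
A {\it component} of an automaton is a strongly connected component containing a transition. Components are ordered by reachability, with $C\leq C'$ if $C'$ is reachable from $C$. The {\it period} of a component is the greatest common divisor of the lengths of its cycles.

The Hamming distance is sensitive to periods, so we first make them explicit. In the Hamming case let $p$ be the least common multiple of the periods of the components of $H$. In the edit case, or if there is no component, let $p=1$. Replace $H$ by the accessible part of its product with a counter of the length modulo $p$. This automaton has initial state $q_0$, transition function $\delta$, $m$ states and $c$ components. Let $\tau(q)$ be the counter value in state $q$. A string $x$ is {\it in phase} with $q$ if $l(x)\equiv\tau(q)\pmod p$.

In the Hamming case every component now has period $p$. An old component of period $p_0$ gives rise to at least one and at most $p_0$ new ones. Hence, in both cases,
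$$c\leq n,\qquad p\leq m\leq np\leq n^{c+1}.$$
If the original $H$ is strongly connected, then $c\leq1$. For a state $q$ in a component, let $W(q)$ be the set of labels of paths that start at $q$ and stay in that component.

Fix a nonempty prefix closed language $L$, not necessarily regular. The first definition describes how $L$ can imitate a chain of components of $H$.

\begin{Def}
A {\it chain} is a sequence $\pi=C_1\cdots C_k$ of components with $C_1<\cdots<C_k$. For the empty chain put $\Cov(\pi)=L$. For a chain $C\pi$, let $x\in\Cov(C\pi)$ if there are $y\in E^*$ and $q\in C$, in phase with $xy$, such that $xyW(q)\subseteq\Cov(\pi)$.
\end{Def}

The second describes how $L$ can rule out the components one after another.

\begin{Def}
A set $Z\subseteq L$ {\it escapes} a component $C$ if, for every $x\in Z$ and every $q\in C$ in phase with $x$, there is $w\notin W(q)$ with $xw\in Z$.

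Let $\Esc(\emptyset)$ be the set of strings with infinitely many extensions in $L$. For a nonempty upward closed set $I$ of components, let $x\in\Esc(I)$ if there are a minimal $C\in I$ and a set $Z\subseteq\Esc(I\backslash\{C\})$ that escapes $C$ and satisfies $x\in\overline{Z}$.
\end{Def}

All these sets are prefix closed subsets of $L$. Let $I_0$ be the set of all components, and consider two conditions on $L$:

(C1) $\epsilon\in\Cov(\pi)$ for every chain $\pi$;

(C2) $\epsilon\notin\Esc(I_0)$.

\begin{Thm}\label{Tchar}
Let $L$ be nonempty and prefix closed.

1) If $d(L,\overline{K})<\infty$, then $L$ satisfies (C1) and (C2).

2) If $L$ satisfies (C1) and (C2) and is generated by a deterministic automaton with $\ell$ states, then $d(L,\overline{K})\leq6\ell m^5$.
\end{Thm}

The proof takes four lemmas. The first is the key step. It shows that if $L$ approximates all of $\overline{K}$ with boundedly many errors, however irregularly, then $L$ contains error-free copies of entire components. The argument is a finite form of the Baire category argument.

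\begin{Lem}\label{Lcov}
If (C1) fails, then for every $N$ there is $s\in\overline{K}$ with $B(s,N)\cap L=\emptyset$.
\end{Lem}
\begin{IEEEproof}
Let $\epsilon\notin\Cov(C_1\cdots C_k)$, and put $U_i=E^*\backslash\Cov(C_i\cdots C_k)$ for $1\leq i\leq k+1$. Each $U_i$ is closed under extension. Moreover $U_1=E^*$ and $U_{k+1}=E^*\backslash L$. Taking $y=\epsilon$ in the definition of $\Cov$ gives:

$(*)$ if $t\in U_i$ is in phase with $q\in C_i$, then $tw\in U_{i+1}$ for some $w\in W(q)$.

By (D1), an inclusion $B(s,N)\subseteq U_i$ persists when $s$ is extended. Starting from $s_0=\epsilon$, we construct $s_1,\ldots,s_k$ such that $s_i$ leads $H$ into $C_i$ and $B(s_i,N)\subseteq U_{i+1}$. Then $s=s_k$ proves the lemma.

Given $s_{i-1}$, extend it to a string $r_0$ leading into $C_i$. We construct successive extensions $r_1,\ldots,r_{N+1}$, all leading into $C_i$, such that every string at distance less than $j$ from $r_j$ lies in $U_{i+1}$. This is vacuous for $j=0$, and we may then take $s_i=r_{N+1}$.

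Suppose that $r_j$ is given, with $j\leq N$. Let $t_1,\ldots,t_h$ be the strings of the finite set $B(r_j,N)$ whose length is congruent to $l(r_j)$ modulo $p$. They all lie in $U_i$. Begin with a single event $w$ such that $r_jw$ leads into $C_i$. For $a=1,\ldots,h$ in turn, append to $w$ the string that $(*)$ provides for $t_aw$ and the state $\delta(q_0,r_jw)$. At the end $t_aw\in U_{i+1}$ for all $a$. Put $r_{j+1}=r_jw$.

Let $d(r_{j+1},t'')\leq j$, and write $t''=tt'$ with $d(r_j,t)+d(w,t')\leq j$ as in (D1). If $t'\neq w$, then $d(r_j,t)<j$, so $t$ and its extension $t''$ lie in $U_{i+1}$. If $t'=w$, then $t$ is one of the $t_a$: in the Hamming case $t'\neq\epsilon$ forces $l(t)=l(r_j)$, and in the edit case $p=1$. Again $t''\in U_{i+1}$.
\end{IEEEproof}

\begin{Lem}\label{Lesc}
If (C2) fails, then for every $N$ there is $t\in L$ with $B(t,N)\cap\overline{K}=\emptyset$.
\end{Lem}
\begin{IEEEproof}
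If $c=0$, then $\overline{K}$ is finite and $L$ is infinite, and we are done. Assume $c\geq1$.

Suppose that $Z$ escapes $C$ and $x\in Z$. There is a string $w$ with $xw\in Z$ such that $w\notin W(q)$ for {\it all} $q\in C$ in phase with $x$. To find it, start from $w=\epsilon$ and go through these states $q$. Whenever $w\in W(q)$, extend $w$ by the string that the definition of escape provides for $xw$ and $\delta(q,w)$. Since $C$ contains states of every phase, $w\neq\epsilon$. Call $w$ a {\it $C$-obstacle} after $x$.

Start from $x_0=\epsilon\in\Esc(I_0)$. Given $x_{j-1}\in\Esc(I_{j-1})$, the definition supplies a minimal $C_j\in I_{j-1}$ and a set $Z$ escaping $C_j$. Here $Z\subseteq\Esc(I_j)$ for $I_j=I_{j-1}\backslash\{C_j\}$. Extend $x_{j-1}$ into $Z$ and append $N+m$ successive $C_j$-obstacles. This gives $x_j\in\Esc(I_j)$. Put $t=x_c$. The list $C_1,\ldots,C_c$ contains all components, and $C_i\leq C_j$ implies $i\leq j$.

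Suppose that $s\in\overline{K}$ and $d(s,t)\leq N$. By (D2), at least $m$ obstacles of each group occur in $s$. The path of $s$ in $H$ has fewer than $m$ transitions outside components. Hence, for each $j$, some $C_j$-obstacle is read entirely inside a component $C_{i_j}$, starting from a state of the correct phase. It follows that $i_j\neq j$ and $i_1\leq\cdots\leq i_c$. By induction $i_j>j$ for every $j$, which is impossible for $j=c$.
\end{IEEEproof}

For the converse we splice paths together, in the manner of \cite{BPR13}. Put $\gamma=2m^3$.

\begin{Lem}\label{Lconn}
Let $q'$ lie in a component of $H$ and be reachable from $q$. Let $j\geq\gamma$ and $j\equiv\tau(q')-\tau(q)\pmod p$. Then some $u$ with $\delta(q,u)=q'$ can replace the strings of length $j$.
\end{Lem}
\begin{IEEEproof}
There is a path from $q$ to $q'$ of length $j_0<m$, which settles the edit case. In the Hamming case, $j-j_0=kp$ with $k\geq m^2$. The component of $q'$ has period $p$, so its paths of length $p$ define a primitive graph on its states of phase $\tau(q')$. By Wielandt's theorem \cite{W50}, a primitive graph with at most $m$ vertices has paths of every length at least $(m-1)^2+1$ between any two vertices. We can therefore append a closed path of length $kp$ at $q'$.
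\end{IEEEproof}

\begin{Lem}\label{Lsuff}
Let $L$ be generated by a deterministic automaton $A$ with $\nu$ states, whose state determines the length of the input modulo $p$.

1) If (C1) holds, then $\overline{K}\subseteq B(L,m+c(\nu+\gamma))$.

2) If (C2) holds, then $L\subseteq B(\overline{K},\nu(\gamma+1))$.
\end{Lem}
\begin{IEEEproof}
Membership of $x$ in $\Cov(\pi)$ or $\Esc(I)$ depends only on $l(x)$ modulo $p$ and on the continuations of $x$ in $L$. It is thus determined by the state of $A$ reached by $x$.

1) Let $s\in\overline{K}$. Take the maximal factors of $s$ that are read inside a component of $H$ and have length at least $\nu+\gamma$. Remove the first $\nu+\gamma$ events from each, and call the remainders $v_1,\ldots,v_k$. Then
$$s=g_1v_1\cdots g_kv_kg_{k+1},$$
where $l(g_i)\geq\nu+\gamma$ for $i\leq k$, and $\sum_il(g_i)\leq m+c(\nu+\gamma)$. Let $q_i\in C_i$ be the state at which $v_i$ begins. Then $v_i\in W(q_i)$, and $C_1\cdots C_k$ is a chain.

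We construct strings $t_i\in\Cov(C_{i+1}\cdots C_k)$ that arise from $g_1v_1\cdots g_iv_i$ by replacing $g_1,\ldots,g_i$. By (C1) we can take $t_0=\epsilon$. Given $t_{i-1}$, choose $y$ and $q\in C_i$, in phase with $t_{i-1}y$, such that $t_{i-1}yW(q)\subseteq\Cov(C_{i+1}\cdots C_k)$. Only the state of $A$ reached by $t_{i-1}y$ matters, so we may assume $l(y)<\nu$. Lemma \ref{Lconn}, with $j=l(g_i)-l(y)$, gives a string $u$ from $q$ to $q_i$ such that $yu$ can replace $g_i$. Both states lie in $C_i$, so $uv_i\in W(q)$. Put $t_i=t_{i-1}yuv_i$. In the end $t_k\in L$, and (D3) gives the bound.

2) Let $t\in L$. Let $v_1,\ldots,v_k$ be its maximal nonempty factors read inside components of $A$, and let $D_1<\cdots<D_k$ be these components. Let $Z_i$ be the set of all strings leading $A$ into $D_i$. As $D_i$ is strongly connected, each $\Esc(I)$ either contains $Z_i$ or is disjoint from it.

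We construct upward closed sets $I_0\supseteq I_1\supseteq\cdots\supseteq I_k$ such that $Z_i$ is disjoint from $\Esc(I_i)$ and escapes no minimal element of $I_i$. To obtain $I_i$, begin with $I=I_{i-1}$. The prefix closed set $\Esc(I)$ misses $Z_{i-1}$, or misses $\epsilon$ if $i=1$. Hence it misses $Z_i$. Suppose that $Z_i$ escapes a minimal $C\in I$. Then $\Esc(I\backslash\{C\})$ also misses $Z_i$, since otherwise it would contain $Z_i$ and we would have $Z_i\subseteq\Esc(I)$. Remove $C$ from $I$ and repeat as long as possible. The resulting set $I_i$ is nonempty, because $Z_i\subseteq\Esc(\emptyset)$.

Working backwards from $i=k$, choose minimal elements $C_i\in I_i$ with $C_1\leq\cdots\leq C_k$. Since $Z_i$ does not escape $C_i$, there are $x\in Z_i$ and $q\in C_i$ in phase such that $xw\in Z_i$ implies $w\in W(q)$. Choose $w$ so that $xw$ reaches the state of $A$ at which $v_i$ begins. Then $wv_i\in W(q)$. Thus $v_i$ can be read inside $C_i$ from $\delta(q,w)$, and this state is in phase with the part of $t$ before $v_i$.

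Discard the factors $v_i$ shorter than $\gamma$, and remove the first $\gamma$ events from the others. Each remaining factor is now preceded by a gap of length at least $\gamma$. By Lemma \ref{Lconn}, we can replace these gaps so that the factors join into one path of $H$ from $q_0$. Delete the suffix after the last factor, or all of $t$ if no factor remains. The result lies in $\overline{K}$, and by (D3) the cost is at most $\nu+\nu\gamma$.
\end{IEEEproof}

{\it Proof of Theorem \ref{Tchar}:} Lemmas \ref{Lcov} and \ref{Lesc} give 1). For 2), add a counter modulo $p$ to the automaton for $L$, so that $\nu\leq\ell m$. Both bounds in Lemma \ref{Lsuff} are at most $3\nu m\gamma\leq6\ell m^5$.\hfill$\blacksquare$

\section{Synthesis of Realizations}
We view a prefix closed language as a tree and describe its properties in the modal $\mu$-calculus, written as systems of fixpoint equations \cite{AN01}. The basic modality is $\langle e\rangle U=\{x:xe\in U\}$, and the atomic propositions are sets of plant states. A language satisfies a formula if the formula holds at $\epsilon$. The main theorem allows an extra requirement $\Psi$ of this kind, for instance a safety or liveness property that must hold without any error. FTP is the case where $\Psi$ is trivially true.

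\begin{Thm}\label{Tmain}
Let $G$ be a finite plant, $K$ a regular specification, $\Psi$ a $\mu$-calculus formula, and $d$ the Hamming or edit distance. It is decidable in time
$$\Lambda=2^{\mathrm{poly}(|G|,\,|E|,\,|\Psi|,\,(2n)^{c+1})}$$
whether there is a nonblocking supervisor $S$ such that $L(S/G)$ satisfies $\Psi$ and $d(L_m(S/G),K)<\infty$. If there is, the algorithm returns one with at most $\Lambda$ states and with $d(L_m(S/G),K)\leq\Lambda$.
\end{Thm}

Since $c\leq n$, the bound is doubly exponential. It is singly exponential for fixed $c$, in particular when $H$ is strongly connected.

We need two lemmas. The first is essentially due to Arnold, Vincent and Walukiewicz \cite{AVW03}. We recall the reduction in order to fix the complexity.

\begin{Lem}\label{Lavw}
Given $G$ and a $\mu$-calculus formula $\Phi$, one can decide in time $2^{\mathrm{poly}(|G|,|E|,|\Phi|)}$ whether $L(S/G)$ satisfies $\Phi$ for some supervisor $S$. If so, a finite-state such $S$ can be computed in that time.
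\end{Lem}
\begin{IEEEproof}
A supervisor is a labelling of the full tree $E_o^*$ by sets of events. Consider a position $(s,\phi)$ of the model checking game for $\Phi$ on $L(S/G)$. Its moves and priority depend only on $\phi$, the plant state reached by $s$, and the label $S(P(s))$. The game is therefore simulated by an alternating parity tree automaton whose states are pairs of a subformula and a plant state. To follow an event $e$, this automaton moves to the child $e$ if $e\in E_o$, and stays at the current node otherwise.

Vardi \cite{V98} showed that a two-way alternating parity tree automaton, which may have such stationary moves, can be converted into an equivalent nondeterministic one with exponentially many states and polynomially many priorities. A positional solution of the emptiness game of the latter decides the question and yields a finite-state labelling.
\end{IEEEproof}

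\begin{Lem}\label{Lmu}
Given propositions for the length modulo $p$, the conjunction of (C1) and (C2) is expressed by a system of fixpoint equations of size $O(2^cm|E|)$.
\end{Lem}
\begin{IEEEproof}
The prefix closure $\overline{U}$ is the least solution of $X=U\cup\bigcup_e\langle e\rangle X$. By K\"onig's lemma, $\Esc(\emptyset)$ is the greatest solution of $X=\bigcup_e\langle e\rangle X$. For $q$ in a component $C$, let $F_q$ be the set of strings of $L$ in phase with $q$, and let $E_q=\{e:\delta(q,e)\in C\}$.

The greatest solution of
$$Y_q=\Cov(\pi)\cap\bigcap_{e\in E_q}\langle e\rangle Y_{\delta(q,e)}\qquad(q\in C)$$
is $Y_q=\{x:xW(q)\subseteq\Cov(\pi)\}$. Hence $\Cov(C\pi)$ is the prefix closure of $\bigcup_{q\in C}(F_q\cap Y_q)$.

For a given $Z$, the least solution of
$$V_q=\bigcup_{e\in E_q}\langle e\rangle V_{\delta(q,e)}\ \cup\bigcup_{e\notin E_q}\langle e\rangle\overline{Z}\qquad(q\in C)$$
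is $V_q(Z)=\{x:xw\in Z\mbox{ for some }w\notin W(q)\}$. So the greatest solution of
$$Z=\Esc(I\backslash\{C\})\cap\bigcap_{q\in C}\big((L\backslash F_q)\cup V_q(Z)\big)$$
is the union of all subsets of $\Esc(I\backslash\{C\})$ that escape $C$. The set $\Esc(I)$ is the union of the prefix closures of these solutions, over the minimal $C\in I$.

There are at most $2^c$ chains and $2^c$ upward closed sets, and each contributes equations of size $O(m|E|)$.
\end{IEEEproof}

{\it Proof of Theorem \ref{Tmain}:} Add a counter modulo $p$ to $G$, which does not change its languages. Let $\Phi$ be the conjunction of (C1), (C2), $\Psi$, and the statement that every string has a marked extension. By Lemma \ref{Lmu}, we can apply Lemma \ref{Lavw} to $\Phi$ within the stated time.

Suppose that a supervisor $S$ as in the theorem exists, possibly with infinite memory. Taking prefix closures gives $d(L(S/G),\overline{K})<\infty$. By 1) of Theorem \ref{Tchar}, $L(S/G)$ satisfies $\Phi$, so the algorithm answers yes.

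Conversely, suppose that it answers yes and returns $S$. Then $S$ is nonblocking and its closed loop satisfies $\Psi$. The closed loop has an automaton with $\ell\leq|S||G|$ states. By 2) of Theorem \ref{Tchar} and the triangle inequality,
$$d(L_m(S/G),K)\leq\ell+6\ell m^5+n,$$
which is within the stated bound.\hfill$\blacksquare$

When supremal sublanguages exist, Theorem \ref{Tmain} supplies the stopping rule needed to optimize the tolerance.

\begin{Coro}\label{Cnorm}
If $E_c\subseteq E_o$, in particular under full observation, then $\ld^*$ is computable. If it is finite, it is attained by a computable finite-state supervisor.
\end{Coro}
\begin{IEEEproof}
First decide whether $\ld^*<\infty$. For each $N$ the ball $B(K,N)$ is effectively regular. Suppose that some nonblocking $S$ has $L_m(S/G)\subseteq B(K,N)$. As $E_c\subseteq E_o$, there is then a largest such marked language $M_N$. Its existence is decidable, and it is regular and computable \cite{LW88,CL08}. As in \cite[Theorem 1]{CY06}, $K$ is $N$-realizable exactly when $M_N$ exists and $K\subseteq B(M_N,N)$. Test this for $N=0,1,2,\ldots$
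\end{IEEEproof}

We now show that the double exponentials in Theorem \ref{Tmain} cannot be avoided.

\begin{Thm}\label{Thard}
For both the Hamming and the edit distance:

1) FTP is 2EXPTIME-complete.

2) There are instances of size polynomial in $k$ with $2^{2^k}\leq\ld^*<\infty$.
\end{Thm}
\begin{IEEEproof}
1) Membership follows from Theorem \ref{Tmain}. For hardness we use a corridor tiling game (cf.\ \cite{C86}). An instance consists of $k\geq1$ in unary, a set $T$ of tiles, subsets $T_0,F\subseteq T$, and relations $R_0,R_1,R_\uparrow\subseteq T\times T$. Builder lays a tile $\theta_0\in T_0$. For $i=1,2,\ldots$, his opponent announces a bit $h$, and Builder lays $\theta_i$ with $(\theta_{i-1},\theta_i)\in R_h$. He must ensure that $\theta_i\in F$ exactly when $2^k$ divides $i$, and that $(\theta_i,\theta_{i+2^k})\in R_\uparrow$ for all $i$. He wins if he can continue forever.

Deciding the winner is 2EXPTIME-hard, by the usual encoding of an alternating Turing machine with space $2^k$ \cite{CKS81}. Rows are configurations, the bit announced at the head position selects the move in a universal state, accepting configurations repeat, and rejecting ones have no tiles. As in \cite{VS85}, we attach binary addresses to the cells. The components of the specification will be used to compare two addresses.

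{\it Events.} The controllable events are the tiles and the events $a_{j,v}$ and $b_{j,v}$, for $1\leq j\leq k$ and $v\in\{0,1\}$. Write $E_a$ and $E_b$ for the last two families. The {\it groups} are $T$ and the sets $\{a_{j,0},a_{j,1}\}$ and $\{b_{j,0},b_{j,1}\}$. The observable events are the bits $O=\{o_0,o_1\}$ and further events $\alpha_{j,v}$.

{\it Plant.} The plant generates $O^*$. At any point of this main line, a new uncontrollable and unobservable event, one for each test, can start one of the following tests. States are marked unless stated otherwise.
\begin{itemize}
\item[(a)] For each group, there is an unmarked state from which each event of the group leads to a terminal state.
\item[(b)] For each {\it forbidden word}, there is a path spelling it and ending in an unmarked terminal state.
\item[(c)] For each $(\theta,\theta')\notin R_\uparrow$, there is a branch generating the prefixes of all strings $\theta xyz$. Here $x\in E_a^*$, $z\in E_b^*$, and $y\in(OT)^+$ contains exactly one tile of $F$ and ends in $\theta'$.
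\end{itemize}
The forbidden words list the violations of the local rules, with $a_{j,v}$ meaning that digit $j$ of the current address is $v$:
\begin{itemize}
\item $a_{j,v}b_{j,1-v}$, so that the two copies of the address agree;
\item $a_{1,1}\cdots a_{j-1,1}a_{j,v}o_ha_{j,v}$, and $a_{i,0}a_{j,v}o_ha_{j,1-v}$ for $i<j$, so that addresses increase by one modulo $2^k$;
\item $a_{1,0}\cdots a_{k,0}\theta$ for $\theta\notin F$, and $a_{j,1}\theta$ for $\theta\in F$;
\item $\theta o_h\theta'$ for $(\theta,\theta')\notin R_h$;
\item from the initial state only, $a_{j,1}$ and all tiles outside $T_0$.
\end{itemize}

{\it Specification.} Let $E'$ consist of all events introduced so far except the $\alpha_{j,v}$, and put
$$K=\{\epsilon\}\cup\bigcup_{j,v}\alpha_{j,v}\big(E'\backslash\{a_{j,v},b_{j,1-v}\}\big)^*.$$
Attach a copy of the automaton for $K$ to the initial state of the plant. The whole construction takes polynomial time.

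Suppose that Builder wins. After observing $i$ bits, let $S$ enable Builder's tile and the events $a_{j,v},b_{j,v}$ giving the digits of $i$ modulo $2^k$. After an event $\alpha_{j,v}$, let it enable everything. No forbidden word can be completed, so $S$ is nonblocking. Also $K\subseteq L_m(S/G)$.

Consider a closed-loop string in a test (c), with $x$ generated at position $i$. If it contains no event of $E_b$, it avoids $a_{1,v}$ and $b_{1,1-v}$ for some $v$. Otherwise let $z$ be generated at position $i'$. Exactly one multiple of $2^k$ lies in $(i,i']$, and $i'\neq i+2^k$ because Builder respects $R_\uparrow$. The two addresses therefore differ. Let digit $j$ be $1-v$ at $i$ and $v$ at $i'$. Then the string avoids $a_{j,v}$ and $b_{j,1-v}$. In both cases, changing its first event puts it in $K$. Every other closed-loop string outside $K$ has at most $k+1$ events from $E_a\cup E_b$. Hence $\ld^*\leq k+2$.

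Conversely, let $S$ be nonblocking with finite distance. By the tests (a), $S(o)$ meets every group for every $o\in O^*$. Select arbitrarily one enabled event from each group. By the tests (b), the selection obeys the local rules. Suppose that, along some sequence of bits, the selected tiles at positions $i$ and $i+2^k$ violate $R_\uparrow$. Let $v_1,\ldots,v_k$ be the digits of their common address. For any $N$, test (c) yields a marked closed-loop string containing each $a_{j,v_j}$ and each $b_{j,v_j}$ more than $N$ times. For every $(j,v)$, one of $a_{j,v}$ and $b_{j,1-v}$ is among these events. The string is thus farther than $N$ from $K$, a contradiction. So the selected tiles form a winning strategy.

2) Take a fixed tile set for which the bits are irrelevant and the only infinite play writes the values of a cyclic binary counter with $2^k$ digits, one per row, starting from zero. Let a tile $\theta_*$ record each overflow. It recurs periodically, but does not occur before position $2^{2^k}$. Add the prefixes of $O^*\zeta\theta_*\beta^*$ to $L_m(G)$ and to $K$, where $\zeta,\beta\notin E'$ are new uncontrollable and unobservable events.

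The supervisor above still achieves a finite distance, since $\theta_*$ recurs periodically. The selection argument still applies to every nonblocking supervisor with finite distance. As the selection was arbitrary, no such supervisor enables $\theta_*$ on the main line before position $2^{2^k}$. Each closed-loop string therefore either lacks $\beta$ or contains at least $2^{2^k}$ events of $O$. In both cases its distance from $\zeta\theta_*\beta^r\in K$ is at least $2^{2^k}$ when $r\geq2^{2^k}$.
\end{IEEEproof}

\section{Prescribed Tolerance and Decentralized Control}
Theorem \ref{Tmain} leaves the tolerance free and concerns one supervisor. Neither restriction can be dropped. The first proposition also shows that Corollary \ref{Cnorm} fails without its hypothesis, and it covers the original metric of \cite{CY06}. That metric is $\sum_i2^{-i}d_E(s_i,t_i)$, where $d_E$ is a metric on $E$ bounded by $1$ and a missing event costs $1$.

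\begin{Prop}\label{Pfixed}
Under partial observation it is undecidable

1) whether $K$ is $1$-realizable for the Hamming or the edit distance, even if all plant states are marked;

2) whether $K$ is $\frac12$-realizable for the Baire metric, with $d_E$ given as part of the input.
\end{Prop}
\begin{IEEEproof}
We use a coloring of configuration graphs, a device familiar from automatic structures (cf.\ \cite{BFM23}). Encode the configurations of a Turing machine, on tapes of any finite length, as strings over an alphabet $\Gamma$. Split each move into three steps that each change one letter: mark the cell to which the head moves, rewrite the old head cell, and turn the mark into the head. Let every letter carry a bit that is flipped when the letter changes, and let $\sigma(w)$ be the sum of these bits modulo $2$. Each step $w\rightarrow w'$ changes $\sigma$.

A {\it clause} $(w,w',i)$ requires of a coloring $\chi:\Gamma^*\rightarrow\{0,1\}$ that $\chi(w)=i$ or $\chi(w')=i$. Take the clauses $(w,w',\sigma(w'))$ for all steps, $(w,w,\sigma(w))$ for all initial configurations with blank tape, and $(w,w,1-\sigma(w))$ for all halting configurations. They say that $\{w:\chi(w)=\sigma(w)\}$ contains the initial configurations, is closed under steps, and contains no halting configuration. So they are satisfiable exactly when the machine does not halt. For each $i$, the strings $w\otimes w'=(w_1,w'_1)\cdots(w_r,w'_r)$ coming from clauses $(w,w',i)$ form a regular language.

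In both constructions, $E_o=\Gamma$, and the supervisor gives $u$ the color $i$ by enabling a controllable event $\kappa_i$ after observing $u$.

1) Let $E_c=\{\kappa_0,\kappa_1\}$. Let $M$ consist of the strings
$$u_1(w_1,w'_1)^2\cdots u_r(w_r,w'_r)^2\kappa_i^2$$
for all clauses $(w,w',i)$ and $u\in\{w,w'\}$. Put $K=\overline{M\cup zz\Gamma^*}$ and $L(G)=\overline{M\cup zz\Gamma^*\kappa_0\kappa_1z^*}$, with all states marked. The two strings of a clause differ in at most one position, so a satisfying coloring gives distance at most $1$.

Conversely, a supervisor with distance at most $1$ never enables both colors, because of the loop $z^*$. Let $s\in M$ belong to the clause $(w,w',i)$, and let $t$ be a closed-loop string within one edit of $s$. Then $t$ contains $\kappa_i$ and does not begin with $zz$. Since the pair letters are doubled, $t$ has the same sequence of pair letters as $s$. So $\kappa_i$ is enabled after $w$ or after $w'$, and all clauses are satisfied.

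2) Let $E_c=\{\kappa_0,\kappa_1,g'\}$. Let $K=L_m(G)$ consist of $g\Gamma^*\{\kappa_0,\kappa_1\}\#$ and the strings $g'(w\otimes w')\kappa'_i\#'$ for all clauses $(w,w',i)$. Add the blocking strings $g'z$ and $g\Gamma^*\kappa_0\kappa_1$ to $L(G)$. Let $d_E$ be $\frac12$ between an event and its primed copy, and between a pair letter and each of its entries. Let it be $1$ between any other distinct events.

A nonblocking supervisor disables $g'$ and never enables both colors. Strings beginning with $g$ are within $\frac12$ of each other. Now compare a clause string with a marked string $t$ beginning with $g$, and let $r$ be the larger of their lengths. The distance equals $\frac12-2^{-r-1}$, plus $2^{-j-1}$ for every position $j$ of cost $1$. It is at most $\frac12$ exactly when all positions before the last have cost $\frac12$. This means that $t=gu\kappa_i\#$ with $u\in\{w,w'\}$. Hence $K$ is $\frac12$-realizable exactly when the clauses are satisfiable.
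\end{IEEEproof}

Exact decentralized control is undecidable in the presence of nonblocking requirements \cite{T04,Th05}. For finite tolerance, no such requirement is needed.

\begin{Prop}
FTP is undecidable for two supervisors, each observing and controlling its own set of events. This holds for the Hamming and the edit distance, even if all plant states are marked.
\end{Prop}
\begin{IEEEproof}
Let $\Sigma_1,\Sigma_2$ be disjoint alphabets and let $R\subseteq(\Sigma_1\cup\Sigma_2)^*$ be regular. It is undecidable whether every pair in $\Sigma_1^*\times\Sigma_2^*$ is the pair of projections of a string of $R$ \cite{FR68}. Let $S_i$ observe and control exactly $\Sigma_i\cup\{\#_i\}$, and put
$$L(G)=\overline{\Sigma_1^*\Sigma_2^*\#_1\#_2a^*\cup zR\#_1\#_2z^*},\qquad K=\overline{\#_1\#_2a^*}.$$
If $R$ misses $(u_1,u_2)$, let $S_i$ allow just the prefixes of $u_i\#_i$. The closed loop is then $u_1u_2\#_1\#_2a^*$ together with finitely many strings, so its distance from $K$ is finite.

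Conversely, a closed loop at finite distance contains some string $u_1u_2\#_1\#_2a$. If some $r\in R$ had the projections $u_1$ and $u_2$, it would also contain $zr\#_1\#_2z^*$, and the distance would be infinite.
\end{IEEEproof}

\section{Illustrative Example}
Consider a machine with two operations $a$ and $b$. At start-up an interlock either engages ($u$) or fails ($v$). If it engages, the first operation used excludes the other. There are also two maintenance events, replace ($e$) and repair ($f$). All states are marked, $E_{uc}=\{u,v\}$, $E_o=\{e,f\}$, and
$$L(G)=\overline{u\{e,f\}^*(a^*\cup b^*)\cup v\{a,b,e,f\}^*},\qquad K=\overline{ua^*\cup ub^*}.$$
Here $p=1$, and $H$ has two incomparable components, the loops $C_a$ and $C_b$.

Condition (C1) says that the closed loop contains $xa^*$ and $x'b^*$ for some $x$ and $x'$. Thus $a$ is enabled after some possible observation $o$, and $b$ after some possible observation $o'$. Suppose that $o'=oo''$. The set $voa^*$ escapes $C_b$. Each of its strings extends into $voa^*o''b^*$, which escapes $C_a$. So (C2) fails, and the same happens if $o$ extends $o'$. The two observations must therefore be incomparable. In particular, no finite tolerance could be met with only one maintenance event.

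With both events available, let $S$ enable, besides $u$ and $v$, only $e$ and $f$ at first, only $a$ after $e$, and only $b$ after $f$. The closed loop is $\overline{\{u,v\}(ea^*\cup fb^*)}$, which has distance $2$ from $K$ in either metric. This is optimal, since every solution generates a string $vo$ with $o\neq\epsilon$.

Exchanging $a$ and $b$ gives a second solution. Any supervisor allowing both closed loops also allows $ve(ab)^*$, and so has infinite distance. There is thus no largest realization, in contrast to the fully observed setting of \cite{CY06}. Note also that every solution must use events that do not occur in $K$ at all.

\section{Conclusion and Discussion}
For a finite plant, a regular specification and one supervisor with partial observation, we have shown that finite Hamming or edit tolerance is decidable and 2EXPTIME-complete. Finite-state supervisors suffice, also under additional $\mu$-calculus requirements. Prescribing the tolerance or adding a second supervisor makes the problem undecidable.

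The supervisor of Theorem \ref{Tmain} need not attain the least tolerance, and by Proposition \ref{Pfixed} no algorithm computes that value in general. We do not know whether it can be approximated within a factor polynomial in the size of the input. We have also not determined the exact complexity of FTP under full observation. Finally, it would be useful to decide whether some supervisor, possibly with infinite memory, can keep the number of errors sublinear in the length of the run.

\end{document}
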